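\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hamm}{\mathrm{Hamm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Subject clustering by a simplified Seurat: phase transitions in the resolution with logarithmically many components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seurat clusters $n$ subjects by computing $N$ principal components, linking subjects that share some of their $k$ nearest neighbors, and maximizing modularity at a resolution $\delta$. Chen, Jin and Ke left open whether it matches IF-PCA in the Rare/Weak model, and how $\delta$ should be chosen.

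We answer both questions for a simplified Seurat, which uses cosine neighbors, does not prune edges, and returns any near-maximizer of modularity. We assume that there are $K$ equally likely classes, that $N$ is of order $\log n$, and that $k\to\infty$ with $k\le n^{1-c}$. Throughout the Region of Possibility of IF-PCA, we find two explicit thresholds. Below the first, the classes are merged. Above the second, a class is split. For every $\delta\le1$ between them, the clustering error tends to zero. The window always contains $\delta=(k/n)^{2/N}$, so this single choice recovers both the labels and the number of classes. The proof determines the isoperimetric behavior of the shared-neighbor graph, using a dimension-free sampling inequality and Borell's theorem on Gaussian noise stability.
\end{abstract}

\section{Introduction}

In subject clustering, $n$ patients or cells are measured on $p\gg n$ features, and the task is to recover their unknown classes. For single-cell data, a standard tool is Seurat \cite{Satija,Hao}. It has two steps.
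\begin{itemize}
\item \emph{IF-step}. Keep the $m$ most variable features.
\item \emph{Clustering-step}. Represent each subject by $N$ principal components and find its $k$ nearest neighbors. Form the Shared Nearest Neighbor (SNN) graph, and maximize its modularity at a resolution $\delta$.
\end{itemize}
The number of clusters is not an input. It is whatever the maximization returns.

Chen, Jin and Ke \cite{CJK} compared Seurat with Influential Feature PCA (IF-PCA) \cite{JinWang,JKW}. They derived the phase transition of a simplified IF-PCA in a Rare/Weak model, but obtained no corresponding theory for Seurat. Their paper leaves three questions.
\begin{itemize}
\item Does Seurat succeed in the whole region where IF-PCA does?
\item How should $\delta$ be chosen? In \cite{CJK} it is adjusted until the true number of classes $K$ appears.
\item What can be done when $K$ is unknown?
\end{itemize}
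The last two matter in practice, because graph-based pipelines are known to divide homogeneous populations into spurious clusters \cite{Grabski}.

The difficulty is that only $K-1$ of the components carry the labels. The others are noise, but they give each class a geometry, and so they create cuts that compete with the true one. We must compare the true partition with all other partitions, of any number of parts, in a graph whose edges are strongly dependent.

We make this comparison for equally likely classes and for the simplified Seurat of Section \ref{sec:seurat}. We take $N$ of order $\log n$, and let $k\to\infty$ as slowly as one likes. The tuning parameters $(N,k)$ then act through one number,
\[
\rho=1-\lim\,(k/n)^{2/N}.
\]
We find explicit thresholds $\delta_-<\delta_+$ that depend only on $(\rho,K)$. At every point of the Region of Possibility of \cite{CJK}, the following hold.
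\begin{itemize}
\item If $\delta<\delta_-$, the classes are merged. If $\delta>\delta_+$, a class is split. Moving deeper into the region repairs neither failure.
\item If $\delta_-<\delta<\delta_+$ and $\delta\le1$, the clustering error tends to zero. The restriction $\delta\le1$ covers the software default $0.8$, and it is not needed when $\rho\ge0.66$.
\item The choice $\delta=(k/n)^{2/N}$ succeeds for every fixed $K\ge1$, and it yields a consistent estimate of $K$.
\item On pure noise, the threshold for a spurious split is $(2/\pi)\arccos\rho$. Below it, the conclusion also holds for the output of the Louvain and Leiden algorithms.
\end{itemize}
One consequence is that noise components can help. At a fixed resolution, keeping too few of them causes over-clustering.

The closest earlier work is that of Davis and Sethuraman \cite{DS}. They found the continuum limit of modularity clustering on geometric graphs in a fixed dimension, with the number of clusters bounded in advance. Limits of related graph cuts, also in a fixed dimension and with degrees much larger than $\log n$, are in \cite{GT,MP}. In those settings, neighbors become close and cuts become perimeters. In ours, neighbors stay at a positive angle, and the number of clusters is unrestricted. Consistency of modularity in block models \cite{BC} relies on conditionally independent edges, and the merging of small communities at a fixed resolution is described in \cite{FB}. Li and Schramm \cite{LS} and Fernandez V and Zhu \cite{FZ} recover two known classes from a high-dimensional geometric graph by other methods.

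Our proof borrows two ideas. Feige and Schechtman \cite{FS} analyzed cuts in a graph sampled from a sphere by comparing them with hemispheres. Rudelson and Vershynin \cite{RV}, following \cite{ADKK}, controlled cut norms under sampling, and our Lemma \ref{lem:sample} adapts their symmetrization approach to shared neighbors.

\section{Models and methods}

\subsection{The Rare/Weak model with $K$ classes}

Fix $K\ge1$. Let $y_1,\dots,y_K\in\R^{K-1}$ be the vertices of a regular simplex, scaled so that $\ip{y_c}{y_{c'}}=K1\{c=c'\}-1$. Then $K^{-1}\sum_cy_cy_c'=I_{K-1}$. The labels $Y_i$ are iid and uniform on these vertices, and
\begin{equation}\label{model}
X_i=\mu Y_i+Z_i,\qquad Z_i\overset{iid}{\sim}N(0,I_p),\qquad 1\le i\le n.
\end{equation}
The $p\times(K-1)$ matrix $\mu$ has iid entries, equal to $0$ with probability $1-\epsilon_p$ and to each of $\pm\tau_p$ with probability $\epsilon_p/2$. The labels, the noise and $\mu$ are independent. In matrix form, $X=Y\mu'+Z$. For fixed $\theta,\beta\in(0,1)$ and $\alpha>0$,
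\[
n=\lfloor p^\theta\rfloor,\qquad \epsilon_p=p^{-\beta},\qquad \tau_p=p^{-\alpha},\qquad s_p=p\epsilon_p.
\]
The case $K=2$ is the model of \cite{CJK}, and the case $K=1$ is pure noise. The \emph{Region of Possibility} is
\begin{equation}\label{region}
\alpha<\alpha^*(\beta,\theta)=
\begin{cases}
(1+\theta-2\beta)/4,&0<\beta\le1/2,\\
\theta/4,&1/2<\beta\le1-\theta/2,\\
(1-\beta)/2,&1-\theta/2<\beta<1.
\end{cases}
\end{equation}
For $K=2$, PCA or IF-PCA succeeds in this region \cite{CJK}. Polynomial-time methods are believed to fail when $\alpha>\alpha^*$; see \cite{CJK,JKW} and the low-degree evidence in \cite{LWB}. We neither use nor prove that statement.

Let $I_c=\{i:Y_i=y_c\}$. The error of a random partition $\hat\cP$ of $[n]=\{1,\dots,n\}$ is
\[
\hamm_p(\hat\cP)=\E\Big[1-\frac1n\max\sum_{c=1}^K|I_c\cap S_c|\Big].
\]
The maximum is over distinct clusters $S_1,\dots,S_K$ of $\hat\cP$, with empty clusters added if necessary.

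\subsection{A simplified version of Seurat}\label{sec:seurat}

Input: the data matrix $X$ and tuning parameters $(m,N,k,\delta)$. Output: a partition $\hat\cP$.
\begin{itemize}
\item (IF-step). Keep the $m$ columns of $X$ with the largest Euclidean norms.
\item (PCA). Let $u_1,\dots,u_n\in\R^N$ be the rows of the matrix of the first $N$ left singular vectors of the retained data.
\item (SNN graph). Let $A_{il}=1$ if $l$ is among the $k$ subjects other than $i$ with the largest $\cos(u_i,u_l)$, and let $A_{il}=0$ otherwise. Subjects $i$ and $j$ share $(AA')_{ij}$ neighbors. The weight $W_{ij}$ is either this count or the Jaccard index $(AA')_{ij}/(2k-(AA')_{ij})$. All results hold for both choices.
\item (Modularity). For $S\subset[n]$, put
\[
w(S)=\frac{\sum_{i,j\in S}W_{ij}}{\sum_{i,j}W_{ij}},\qquad v(S)=\frac{\sum_{i\in S}\sum_jW_{ij}}{\sum_{i,j}W_{ij}}.
\]
The modularity of a partition at resolution $\delta$ is $Q_\delta(\cP)=\sum_{S\in\cP}[w(S)-\delta v(S)^2]$ \cite{RB}. Output any $\hat\cP$ with
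\[
Q_\delta(\hat\cP)\ge\max_{\cP}Q_\delta(\cP)-o_P(1),
\]
where the maximum is over all partitions of $[n]$.
\end{itemize}
As in the description in \cite[Section 2.6]{CJK}, the singular vectors are not weighted by the singular values. We also depart from the software defaults in four ways: (a) columns are not normalized, (b) neighbors are defined by angle rather than by Euclidean distance, (c) light edges are not pruned, and (d) we study near-maximizers rather than a particular search heuristic.

We take $m=p$ if $\beta\le1/2$, and $m=\lceil s_p\log p\rceil$ if $\beta>1/2$. For constants $c_0>0$ and $\rho\in(0,1)$, we assume
\begin{equation}\label{tuning}
k\to\infty,\qquad k\le n^{1-c_0},\qquad (k/n)^{2/N}\to1-\rho.
\end{equation}
In particular, $N\asymp\log n$.

\section{Results}

Throughout the rest of the paper, $K$ is fixed, $m$ is as above, and (\ref{model})--(\ref{tuning}) hold. Define
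\begin{equation}\label{constants}
z=\frac{\sqrt\rho}{1-\rho},\qquad \lambda=\Big(\frac{e^{Kz}-1}{e^{Kz}+K-1}\Big)^2,\qquad h=\frac2\pi\arccos\rho.
\end{equation}
The two thresholds are
\[
\delta_-=(1-\lambda)\,1\{K\ge2\},\qquad \delta_+=[1+(K-1)\lambda]\,h.
\]

\begin{thm}[\emph{Phase transitions in the resolution}]\label{thm:main}
Let $\hat\cP$ be the output of the simplified Seurat, run at a resolution that converges to $\delta\in(0,\infty)$.
\begin{itemize}
\item[(a)] Suppose $\delta_-<\delta<\delta_+$, and suppose $\delta\le1$ or $\rho\ge0.66$. Then $\hamm_p(\hat\cP)\to0$.
\item[(b)] Suppose $\delta>\delta_+$. There is a constant $c_1>0$ such that, with probability $1-o(1)$, some class has at most a fraction $1-c_1$ of its members in any one cluster. Hence $\liminf\hamm_p(\hat\cP)>0$.
\item[(c)] Suppose $\delta<\delta_-$. Then one cluster contains $n-o_P(n)$ subjects, and $\hamm_p(\hat\cP)\to1-1/K$.
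\end{itemize}
\end{thm}

\noindent\textbf{Remark 1} \emph{(The default resolution)}: Take $K=2$ and $\delta=0.8$. Solving $\delta_\pm=0.8$ numerically, the successful range is approximately
\[
1.21<\frac{N}{\log(n/k)}<11.3.
\]
With fewer components a class is split, and with more the two classes are merged.

\medskip
Next, we consider how to set $\delta$. The first rule below does not use $K$. The second is the rule of \cite{CJK}.

\begin{thm}[\emph{Possibility Region for Seurat}]\label{thm:tune}
\leavevmode
\begin{itemize}
\item[(a)] Let $\delta=(k/n)^{2/N}$. For every fixed $K\ge1$, $\hamm_p(\hat\cP)\to0$. If $\hat K$ is the number of clusters that are at least half as large as the largest one, then $P(\hat K=K)\to1$.
\item[(b)] Let $K\ge2$. Suppose $\delta$ is chosen from the data within a fixed compact subset of $(\delta_-,\infty)$, and $\hat\cP$ has at most $K$ clusters. Then $\hamm_p(\hat\cP)\to0$.
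\end{itemize}
\end{thm}

Call a partition \emph{merge-stable} if no merger of two of its clusters increases $Q_\delta$. The Louvain and Leiden algorithms, run to termination, return such partitions \cite{Traag}.

\begin{thm}[\emph{Pure noise}]\label{thm:null}
Let $K=1$ and fix $\delta>0$. If $\delta<h$, every merge-stable partition has a cluster of size $n-o_P(n)$, uniformly over such partitions. If $\delta>h$, there is a constant $c_1>0$ such that, with probability $1-o(1)$, the largest cluster of $\hat\cP$ has size at most $(1-c_1)n$.
\end{thm}

\section{Proof of the phase transitions}

We first replace the principal components by independent points (Section \ref{sec:pca}) and the neighbor relation by a kernel (Section \ref{sec:kernel}). We then bound $w(S)$ for all sets $S$ at once (Sections \ref{sec:sample}--\ref{sec:profile}). This reduces the problem to an inequality in $K$ variables (Section \ref{sec:ineq}).

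Below, $C$ and $c_*$ are positive constants that may change from line to line, and ``whp'' means with probability $1-o(1)$. We write $d=N-K+1$ and $r=\sqrt\rho$.

\subsection{A lemma on the principal components}\label{sec:pca}

\begin{lemma}\label{lem:pca}
On an enlarged probability space, there are $g_i\overset{iid}{\sim}N(0,I_d)$, independent of $Y$, and an orthogonal matrix $\Omega$ such that whp
\[
\max_i\|\sqrt n\,\Omega u_i-(Y_i,g_i)\|\le n^{-c_*}.
\]
\end{lemma}

\begin{proof}
We use the following standard fact \cite{Vershynin}. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. All bounds below hold whp.

Let $\mathcal L$ be the column space of $Y$, and let $\mathcal E$ be the span of the $N$ singular vectors. We first show that every unit vector in $\mathcal L$ is within $n^{-c_*}$ of $\mathcal E$. This is vacuous for $K=1$. For $K\ge2$, we have $Y'Y/n=I+O(\sqrt{\log n/n})$ and $\mu'\mu=s_p\tau_p^2(I+o(1))$. So the $K-1$ nonzero singular values of $Y\mu'$ have order $\sqrt{ns_p}\,\tau_p$.

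If $\beta\le1/2$, then (\ref{region}) gives $s_p\tau_p^2\ge p^{c_*}\sqrt{p/n}$. Therefore
\[
\|XX'-pI_n-Y\mu'\mu Y'\|\le C(\sqrt{np}+n\sqrt{s_p}\,\tau_p)\le n^{-c_*}\cdot ns_p\tau_p^2.
\]

If $\beta>1/2$, then (\ref{region}) gives $\min\{\sqrt n,s_p\}\tau_p^2\ge p^{c_*}$. Every useless column has squared norm $n+O(\sqrt{n\log p})$, and every useful column has squared norm at least $n+n\tau_p^2/2$. There are fewer than $m$ useful columns, so all of them are kept. By a union bound over sets of $m$ columns, the retained part of $Z$ has norm at most $C(\sqrt n+\sqrt{m\log p})\le n^{-c_*}\sqrt{ns_p}\,\tau_p$.

In both cases, the claim follows from the Davis--Kahan theorem.

Now condition on $Y$. An orthogonal map of $\R^n$ that fixes $\mathcal L$ pointwise preserves the law of $X$ and every column norm. Hence the law of $\mathcal E$ is invariant under these maps, despite the selection. Decompose $\mathcal E$ orthogonally as $P_{\mathcal E}\mathcal L\oplus(\mathcal E\cap\mathcal L^\perp)$, where $P_{\mathcal E}$ is the projection onto $\mathcal E$.

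Put $L=Y(Y'Y)^{-1/2}$. The first summand has the orthonormal basis
\[
P_{\mathcal E}L(L'P_{\mathcal E}L)^{-1/2}=L(I+O(n^{-c_*}))+L_1.
\]
The columns of $L_1$ lie in $\mathcal L^\perp$ and have norm $O(n^{-c_*})$. By invariance, each has a uniformly distributed direction in $\mathcal L^\perp$, so its entries are $O(n^{-c_*}\sqrt{\log n/n})$. Thus row $i$ of this basis, multiplied by $\sqrt n$, is $Y_i+O(n^{-c_*})$.

The second summand is a uniformly distributed $d$-dimensional subspace of $\mathcal L^\perp$. We may realize it as the column space of $\tilde G=(I-LL')G$, where $G$ is a standard Gaussian matrix with rows $g_i$, independent of $Y$. We have $\tilde G'\tilde G/n=I+O(\sqrt{\log n/n})$, the rows of $LL'G$ have norm $O(\sqrt{\log n/n})$, and $\max_i\|g_i\|=O(\sqrt{\log n})$. So row $i$ of $\sqrt n\,\tilde G(\tilde G'\tilde G)^{-1/2}$ is $g_i+O(n^{-c_*})$. The matrix $\Omega$ is the change of basis in $\mathcal E$.
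\end{proof}

\subsection{From nearest neighbors to a kernel}\label{sec:kernel}

Let $\omega_i=g_i/\|g_i\|$, and let $q(t)=P(\ip{\omega_1}{\omega_2}\ge t)$. The inner product has the log-concave density $b_d(1-t^2)^{(d-3)/2}$, where $b_d\asymp\sqrt d$. Uniformly on compact subsets of $(0,1)$,
\begin{equation}\label{cap}
q(t)=(1+o(1))\,\frac{b_d(1-t^2)^{(d-1)/2}}{d\,t}.
\end{equation}
Define
\[
\zeta_{il}=d(\ip{\omega_i}{\omega_l}-t_n)+\ip{Y_i}{Y_l},\qquad \tilde A_{il}=1\{\zeta_{il}\ge0,\ i\ne l\},
\]
where $t_n$ is chosen so that $P(\zeta_{12}\ge0)=k/n$. By (\ref{tuning}) and (\ref{cap}),
\begin{equation}\label{capratio}
t_n\to r,\qquad q(t_n)\asymp k/n,\qquad q(t_n-x/d)/q(t_n)\to e^{zx}\quad\text{locally uniformly in }x.
\end{equation}
By symmetry, each row sum and each column sum of $\tilde A$ is $\mathrm{Binomial}(n-1,k/n)$. Put $F_S(l)=k^{-1}\sum_{i\in S}\tilde A_{il}$.

\begin{lemma}\label{lem:kernel}
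Uniformly over $S\subset[n]$,
\[
v(S)=|S|/n+o_P(1),\qquad w(S)=\frac1n\sum_lF_S(l)^2+o_P(1).
\]
\end{lemma}

\begin{proof}
We have $P(\|g_i\|^2\le xd)\le(ex)^{d/2}$ and $d\asymp\log n$. So whp $\min_i\|g_i\|^2\ge c_*d$. We work on the intersection of this event with that of Lemma \ref{lem:pca}. There, for a constant $x_0$ and all $i\neq l$,
\begin{equation}\label{cos}
\cos(u_i,u_l)=\frac{\ip{Y_i}{Y_l}+\|g_i\|\|g_l\|\ip{\omega_i}{\omega_l}}{\sqrt{(K-1+\|g_i\|^2)(K-1+\|g_l\|^2)}}+O(n^{-c_*}),\qquad |\cos(u_i,u_l)-\ip{\omega_i}{\omega_l}|\le\frac{x_0}{2d}.
\end{equation}

\emph{Step 1: $A$ and $\tilde A$ differ in $o_P(nk)$ entries.} Put $\hat\zeta_{il}=d(\cos(u_i,u_l)-t_n)+(K-1)r$ and $\hat A_{il}=1\{\hat\zeta_{il}\ge0,\ i\ne l\}$. By (\ref{cos}), $|\hat\zeta_{il}-\zeta_{il}|\le x_1$ for a constant $x_1$. Call $i$ regular if $|\|g_i\|^2/d-1|\le d^{-1/4}$. If $i$ and $l$ are regular and $|\zeta_{il}|\le x_1$, expanding (\ref{cos}) gives $\hat\zeta_{il}-\zeta_{il}=o(1)$.

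Fix a small $\eta>0$. For large $n$, $\hat A_{il}\ne\tilde A_{il}$ therefore requires one of two events: $|\zeta_{il}|\le\eta$, or $|\zeta_{il}|\le x_1$ with $i$ or $l$ irregular. The norms $\|g_i\|$ are independent of the directions and labels. So by (\ref{capratio}), the two events have total probability at most $(C\eta+o(1))k/n$. Hence $\sum_{i,l}|\hat A_{il}-\tilde A_{il}|=o_P(nk)$.

The supports of row $i$ of $A$ and of $\hat A$ are nested, so
\[
\sum_l|A_{il}-\hat A_{il}|=\Big|k-\sum_l\hat A_{il}\Big|\le\Big|k-\sum_l\tilde A_{il}\Big|+\sum_l|\hat A_{il}-\tilde A_{il}|.
\]
The first term on the right has expectation $O(\sqrt k)=o(k)$. Summing over $i$ completes the step.

\emph{Step 2: moments of the column sums.} Let $\bar A_{il}$ be the indicator that $i\ne l$ and that fewer than $k$ indices $l'\notin\{i,l\}$ satisfy $\ip{\omega_i}{\omega_{l'}}>\ip{\omega_i}{\omega_l}+x_0/d$. By (\ref{cos}), $A_{il}\le\bar A_{il}$. Put
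\[
e_{il}=\exp\Big\{-\frac{n}{64k}\,q\big(\ip{\omega_i}{\omega_l}+x_0/d\big)\Big\}.
\]
Take at most four pairs $(i,l)$, and condition on the points that they involve. By the binomial Chernoff bound, each event $\bar A_{il}=1$ has conditional probability at most $Ce_{il}^4$. Hence
\begin{equation}\label{envelope}
\E\prod\bar A_{il}\le C\,\E\min e_{il}^4\le C\,\E\prod e_{il}.
\end{equation}

Let $t_1=(1+r)/2$. By (\ref{cap}) and the log-concavity of $q$, we have $q(t)\le Cq(t+x_0/d)$ for all $t\le t_1$. Also $q(t_1)=o(k/n)$, and $q(\ip{\omega_i}{\omega_l})$ is uniform on $[0,1]$ given $\omega_l$. It follows that $\E[e_{il}\mid\omega_l]\le Ck/n$. The $e_{il}$ are independent over $i$ given $\omega_l$, so (\ref{envelope}) gives $\E(\sum_i\bar A_{il})^3\le Ck^3$.

\emph{Step 3: count weights.} Let $\Delta_l=k^{-1}\sum_i|A_{il}-\tilde A_{il}|$. By Steps 1 and 2, the average of $\Delta_l$ is $o_P(1)$ and the average of $\Delta_l^3$ is $O_P(1)$. By Cauchy--Schwarz, the average of $\Delta_l^2$ is $o_P(1)$. The average of $(F_{[n]}(l)-1)^2$ is $O_P(1/k)$. Now put $F^A_S(l)=k^{-1}\sum_{i\in S}A_{il}$, so that $|F^A_S(l)-F_S(l)|\le\Delta_l$. Both claims follow from the identities
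\[
\frac1{nk^2}\sum_{i\in S,\,j\in S'}(AA')_{ij}=\frac1n\sum_lF_S^A(l)F_{S'}^A(l),\qquad \frac1n\sum_lF^A_S(l)=\frac{|S|}n.
\]

\emph{Step 4: Jaccard weights.} For $0\le x\le k$, we have $0\le2kx/(2k-x)-x\le x^2/k$. It therefore suffices to show
\[
\sum_{i,j}(AA')_{ij}^2=\sum_{i,j,l,l'}A_{il}A_{jl}A_{il'}A_{jl'}=o_P(nk^3).
\]
Terms with $i=j$ or $l=l'$ contribute $O_P(nk^2)$. By (\ref{envelope}), the remaining terms are dominated by a variable of mean at most $Cn^4\E\chi^2$, where $\chi=\E[e_{13}e_{23}\mid\omega_1,\omega_2]$. We know that $\chi\le Ck/n$ and $\E\chi\le C(k/n)^2$.

Suppose $\ip{\omega_1}{\omega_2}\le t_1$, and take a small $\eta>0$. If $\ip{\omega_1}{\omega_3}$ or $\ip{\omega_2}{\omega_3}$ is below $r-\eta$, then $e_{13}e_{23}\le\exp(-n^{c_*})$. Otherwise, $\omega_3$ has inner product at least $(r-\eta)\sqrt{2/(1+t_1)}>r+\eta$ with $(\omega_1+\omega_2)/\|\omega_1+\omega_2\|$, which has probability $o(k/n)$. So $\chi=o(k/n)$ uniformly in this case. The other case has probability $q(t_1)=o(k/n)$. Hence $\E\chi^2=o(k^3/n^3)$.
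\end{proof}

\subsection{A dimension-free sampling inequality}\label{sec:sample}

There are $2^n$ subsets of the sample, and $k$ may be tiny. The next lemma shows that each subset still behaves like a fractional subset of the population. Let $\psi(x)=\min\{x,1\}^2$ for $x\ge0$.

\begin{lemma}\label{lem:sample}
Let $\xi_1,\dots,\xi_n$ be iid from a law $\nu$ on a standard Borel space, which is partitioned into measurable sets $D_1,\dots,D_K$. Let $1\le k\le n$, and let $H\ge0$ be a kernel with $\iint H\,d\nu d\nu\le1$ and $\iint H^2d\nu d\nu\le n/k$. Put
\[
F_S(l)=\frac1n\sum_{i\in S\setminus\{l\}}H(\xi_i,\xi_l),\qquad Hf(x')=\int f(x)H(x,x')\,d\nu(x).
\]
Then, for a constant $C$ that depends only on $K$,
\[
\E\max_{S\subset[n]}\ \inf_{0\le f\le1}\bigg\{\Big|\frac1n\sum_l\psi(F_S(l))-\int\psi(Hf)\,d\nu\Big|+\sum_c\Big|\frac{|\{i\in S:\xi_i\in D_c\}|}n-\int_{D_c}f\,d\nu\Big|\bigg\}\le Ck^{-1/3}.
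\]
\end{lemma}

\begin{proof}
Let $\varepsilon_i$ be independent random signs. We use symmetrization and the contraction principle \cite[Theorem 4.12]{LT}. The latter says that if $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then $\E\sup_t|\sum\varepsilon_i\phi(t_i)|\le2\E\sup_t|\sum\varepsilon_it_i|$, where $t$ ranges over any bounded set.

\emph{Step 1.} This step is an empirical approximation of a zonoid, in the spirit of \cite{Talagrand}. Let $\Theta(x)=(H(x,\cdot),1_{D_1}(x),\dots,1_{D_K}(x))$, viewed as an element of $L^1(\nu)\oplus\ell_1^K$ with the sum norm. The set $\mathcal Z=\{\int f\Theta\,d\nu:0\le f\le1\}$ is convex. Its support function at a linear functional $\ell$ is $\int\ell(\Theta)_+d\nu$. By the Hahn--Banach theorem,
\[
\max_S\mathrm{dist}\Big(\frac1n\sum_{i\in S}\Theta(\xi_i),\mathcal Z\Big)=\sup_{\|\ell\|\le1}\Big\{\frac1n\sum_i\ell(\Theta(\xi_i))_+-\int\ell(\Theta)_+d\nu\Big\}.
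\]
The expectation of the right side is at most $4\E\|n^{-1}\sum\varepsilon_i\Theta(\xi_i)\|\le4(k^{-1/2}+Kn^{-1/2})$.

Put $\bar F_S=n^{-1}\sum_{i\in S}H(\xi_i,\cdot)$. Since $\psi$ is $2$-Lipschitz, it remains to compare $n^{-1}\sum_l\psi(F_S(l))$ with $\int\psi(\bar F_S)d\nu$.

\emph{Step 2.} Divide $[n]$ into $M=\lceil k^{1/3}\rceil$ blocks with sizes between $n/(2M)$ and $2n/M$. For a block $J$, put $F_S^J=n^{-1}\sum_{i\in S\setminus J}H(\xi_i,\cdot)$. For $l\in J$, both $\max_S|F_S(l)-F^J_S(\xi_l)|$ and $\max_S\|\bar F_S-F^J_S\|_{L^1}$ have expectation at most $2/M$.

The functions $F_S^J$ do not depend on the points in $J$. Symmetrizing in those points gives
\[
\E\max_S\Big|\frac1{|J|}\sum_{l\in J}\psi(F^J_S(\xi_l))-\int\psi(F^J_S)d\nu\Big|
\le\frac Cn\sum_{i\notin J}\E\Big|\frac1{|J|}\sum_{l\in J}\varepsilon_lH(\xi_i,\xi_l)\Big|\le C\sqrt{M/k}.
\]
Averaging over the blocks, the total error is at most $C(1/M+\sqrt{M/k})\le Ck^{-1/3}$.
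\end{proof}

\subsection{Isoperimetry of the SNN graph}\label{sec:profile}

Let $\Phi$ be the standard normal CDF. For standard normal variables $\eta_1,\eta_2$ with correlation $\rho$, put $\Lambda(a,b)=P(\eta_1\le\Phi^{-1}(a),\eta_2\le\Phi^{-1}(b))$. Borell's theorem \cite{Borell,MN} concerns jointly Gaussian standard vectors $g,\tilde g\in\R^d$ with cross-covariance $\rho I_d$. It states that
\begin{equation}\label{borell}
\E f_1(g)f_2(\tilde g)\le\Lambda(\E f_1(g),\E f_2(g))\qquad\text{for all measurable }f_1,f_2:\R^d\to[0,1].
\end{equation}
For $S\subset[n]$, let $a_S\in[0,1]^K$ have the entries $|S\cap I_c|/|I_c|$. Define
\[
\Psi(a)=\frac\lambda K\sum_c\Lambda(a_c,a_c)+\frac{1-\lambda}{K^2}\sum_{c,c'}\Lambda(a_c,a_{c'}).
\]

\begin{lemma}\label{lem:profile}
Uniformly over $S\subset[n]$, we have $w(S)\le\Psi(a_S)+o_P(1)$. Equality holds up to $o_P(1)$ for each class $I_c$, and for the two halves into which the sign of the first coordinate of $\omega_i$ divides it.
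\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sample} to $\xi_i=(Y_i,\omega_i)$, with $H(\xi_i,\xi_l)=(n/k)1\{\zeta_{il}\ge0\}$ and with $D_c$ the $c$-th class. This kernel is symmetric and $H1=1$, so $\psi(Hf)=(Hf)^2$. Also,
\[
0\le F_S(l)^2-\psi(F_S(l))\le(F_{[n]}(l)^2-1)_+,
\]
and the right side has average $o_P(1)$. Write $f_c=f(y_c,\cdot)$. By Lemma \ref{lem:kernel}, each $S$ therefore has an $f$ with values in $[0,1]$ such that, uniformly in $S$,
\[
w(S)=\|Hf\|_2^2+o_P(1),\qquad \E f_c(\omega)=a_S(c)+o_P(1).
\]
Here $\omega$ is uniform on the sphere, and the expectation is over $\omega$ only.

We have $(Hf)_c=\sum_{c'}\Pi_{cc'}\mathcal T_{cc'}f_{c'}$. The operator $\mathcal T_{cc'}$ averages over the spherical cap with threshold $t_n-\ip{y_c}{y_{c'}}/d$, and $\Pi$ is a symmetric stochastic matrix. By (\ref{capratio}), the ratio of a diagonal entry of $\Pi$ to an off-diagonal entry tends to $e^{Kz}$. Hence
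\[
\Pi^2\to\lambda I_K+(1-\lambda)\mathbf 1\mathbf 1'/K.
\]

Consider any rotation-invariant pair of unit vectors whose inner product $t$ converges in probability to a constant $t_0\in[0,1)$. By the Funk--Hecke and Laplace formulas \cite[Chapter 2]{AH}, its conditional expectation operator multiplies spherical harmonics of degree $j$ by $\E\,\Xi^j$, where
\[
\Xi=t+\sqrt{-1}\,\sqrt{1-t^2}\;U.
\]
Here $U$ is a coordinate of an independent uniform unit vector in $\R^{d-1}$. We have $|\Xi|\le1$ and $\Xi\to t_0$ in probability. When $|\Xi|\le(1+t_0)/2$, we also have $\sup_j|\Xi^j-t_0^j|\le C|\Xi-t_0|$. So the multipliers are $t_0^j+o(1)$, uniformly in $j$.

This applies to every $\mathcal T_{cc'}$ with $t_0=r$. It also applies, with $t_0=\rho=r^2$, to the operator $\mathcal G$ of the pair $(g/\|g\|,\tilde g/\|\tilde g\|)$. Thus the product of any two cap operators is $\mathcal G+o(1)$ in operator norm. Uniformly in $f$,
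\[
\|Hf\|_2^2=\frac\lambda K\sum_c\ip{f_c}{\mathcal Gf_c}+\frac{1-\lambda}{K^2}\sum_{c,c'}\ip{f_c}{\mathcal Gf_{c'}}+o(1).
\]
The upper bound follows from (\ref{borell}), since $\Lambda$ is Lipschitz.

For a class or a half-class, $S=\{i:\xi_i\in D\}$ for a nonrandom set $D$. Then $\E(F_S(l)-H1_D(\xi_l))^2\le2/k$, so $w(S)=\|H1_D\|_2^2+o_P(1)$. Each component of $1_D$ is a constant or the indicator of one fixed hemisphere. For these functions, (\ref{borell}) is an equality.
\end{proof}

\subsection{An inequality for a single cluster}\label{sec:ineq}

Write $\kappa=1-h=(2/\pi)\arcsin\rho$ and $\gamma=1+(K-1)\lambda$. The ratio $\sqrt\lambda/(1-\sqrt\lambda)=(e^{Kz}-1)/K$ increases with $K$, and $z>\operatorname{artanh}r$. Hence
\begin{equation}\label{order}
\lambda\ge\tanh^2z>\rho>\kappa\qquad(K\ge2).
\end{equation}
By Lemmas \ref{lem:kernel} and \ref{lem:profile}, the true partition has modularity $Q_0+o_P(1)$, where $Q_0=(\gamma-\delta)/K$. For $a\in[0,1]^K$, put
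\[
\bar a=\frac1K\sum_ca_c,\qquad V(a)=\sum_ca_c(1-a_c),\qquad T(a)=\sum_{c\ne c'}a_ca_{c'}.
\]
Thus $V$ measures how much a cluster cuts classes, and $T$ how much it mixes them. The amount by which a cluster falls short of its share of $Q_0$ is measured by
\[
\Gamma_\delta(a)=K^2\big[Q_0\bar a-\Psi(a)+\delta\bar a^2\big].
\]

\begin{lemma}\label{lem:ineq}
Under the conditions of Theorem \ref{thm:main}(a), $\Gamma_\delta\ge c_*(V+T)$ on $[0,1]^K$.
\end{lemma}

\begin{proof}
Let $\Lambda^\circ(a,b)=\Lambda(a,b)-ab$. Expanding the definition,
\begin{equation}\label{gamma}
\Gamma_\delta=(\gamma-\delta)V+(\delta-1+\lambda)T-R,\qquad R=\gamma\sum_c\Lambda^\circ(a_c,a_c)+(1-\lambda)\sum_{c\ne c'}\Lambda^\circ(a_c,a_{c'}).
\end{equation}

\emph{Step 1: a bound on $R$.} For $x\in[0,1]$, let $B(x)=x-\Lambda(x,x)$ and $D(x)=B(x)-hx(1-x)$. Put $t=\Phi^{-1}(x)$, $\vartheta=\arccos\rho$ and $\sigma=\tan(\vartheta/2)$. By convexity of the tangent, $\sigma<h<1$. Differentiation gives
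\[
B'(x)=1-2\Phi(\sigma t),\qquad D''(x)=2h-2\sigma e^{(1-\sigma^2)t^2/2}.
\]
So on $[0,1/2]$, the function $D$ is first concave and then convex. It is symmetric about $1/2$, and $D(0)=D(1/2)=D'(1/2)=0$. Hence $D\ge0$, which means that $\Lambda^\circ(x,x)\le\kappa x(1-x)$.

Let $\phi_j(x)$ be the orthonormal Hermite coefficients of the indicator of $(-\infty,t]$. Mehler's formula gives $\Lambda^\circ(a,b)=\sum_{j\ge1}\rho^j\phi_j(a)\phi_j(b)$. So $2\Lambda^\circ(a,b)\le\Lambda^\circ(a,a)+\Lambda^\circ(b,b)$, and
\begin{equation}\label{Rbound}
R\le K\kappa V.
\end{equation}
For $K=1$, this gives $\Gamma_\delta\ge(h-\delta)V$, which proves the lemma.

\emph{Step 2: reduction to an endpoint.} Let $K\ge2$. By (\ref{gamma})--(\ref{Rbound}), $\Gamma_{\delta_-}\ge K(\lambda-\kappa)V$. We show below that
\begin{equation}\label{ends}
\Gamma_{\delta_+}\ge0\quad\text{if }\rho\ge0.66,\qquad\qquad\Gamma_1\ge c_*V\quad\text{if }\rho<0.66.
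\end{equation}
Since $\Gamma_\delta$ is affine in $\delta$, it follows that $\Gamma_\delta\ge c_*V$ for every $\delta$ allowed in the lemma. Also $\Gamma_\delta\ge(\delta-\delta_-)T-CV$. A convex combination of these two bounds proves the lemma. It remains to prove (\ref{ends}).

\emph{Step 3: $\rho\ge0.66$.} At $\delta_+=\gamma h$,
\[
\Gamma_{\delta_+}=\gamma\sum_cD(a_c)+\sum_{c\ne c'}\big[\gamma h\,a_ca_{c'}-(1-\lambda)\Lambda(a_c,a_{c'})\big].
\]
Put $u=1-\rho\le0.34$. Then $1-\lambda\le4e^{-2z}\le4e^{-1.624/u}$ and $h\ge0.9\sqrt u$. The ratio of these two bounds increases with $u$, and it is below $0.065$ at $u=0.34$. So $1-\lambda\le h/15$.

Let $x_*=\Phi(-1.5)\in(1/15,\,0.0669)$. Differentiating $\Lambda$ in the correlation and applying Jensen's inequality,
\[
B(x)=\frac1{2\pi}\int_0^\vartheta e^{-t^2/(1+\cos\varphi)}d\varphi\ge\frac h4e^{-t^2\sigma/\vartheta}.
\]
Here $\vartheta\le0.85$, so $\sigma/\vartheta\le0.54$ and $B(x_*)\ge0.074h\ge1.1hx_*$. The function $B$ is concave with $B(0)=0$. Therefore $D(x)\ge0.1hx$ for all $x\le x_*$.

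Now use $\Lambda(a_c,a_{c'})\le\min\{a_c,a_{c'}\}$. A bracket in the formula for $\Gamma_{\delta_+}$ is nonnegative if $\max\{a_c,a_{c'}\}>x_*$. The other brackets sum to at least $-(K-1)(h/15)\sum_{c:a_c\le x_*}a_c$. Since $\gamma\ge0.9(K-1)$, the term $\gamma\sum_cD(a_c)$ outweighs them.

\emph{Step 4: $\rho<0.66$, with $K\ge3$ or $\rho\ge0.4$.} By (\ref{Rbound}), $\Gamma_1\ge[(K-1)\lambda-K\kappa]V$. If $K\ge3$ and $\rho\le0.4$, then $\kappa\le0.66\rho$, and the bracket is positive by (\ref{order}). If $0.4\le\rho\le0.66$, it suffices that $\tanh^2z>2\kappa$. Both sides increase with $\rho$, so this follows from the values below.
\[
\begin{array}{l|cccc}
\text{interval for }\rho&[0.40,0.46]&[0.46,0.53]&[0.53,0.60]&[0.60,0.66]\\\hline
\tanh^2z\text{ at the left end exceeds}&0.613&0.722&0.834&0.920\\
2\kappa\text{ at the right end is below}&0.609&0.712&0.820&0.918
\end{array}
\]

\emph{Step 5: $K=2$ and $\rho<0.4$.} Write the two entries as $a\ge b$, so that $T=2ab$. Let $J(x)=-\phi_1(x)=e^{-t^2/2}/\sqrt{2\pi}$. P\'olya's inequality \cite{Polya} states that $4x(1-x)\ge e^{-2t^2/\pi}$. Since $\pi/2>3/2$, it gives $J(x)^2\le(4/\pi)[x(1-x)]^{3/2}$. In particular,
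\[
\frac{J(x)^2}{x(1-x)}\le\frac2\pi,\qquad \frac{J(x)^2}{x(1+x)}\le\frac4\pi\sqrt x\,e^{-5x/2}\le\frac4{\pi\sqrt{5e}}<1-\frac2\pi.
\]
By Cauchy--Schwarz, $(J(a)+J(b))^2\le a(1-a)+b(1+b)\le V+T$. Also, $J_2:=J(a)^2+J(b)^2\le(2/\pi)V$. Separating the term $j=1$ in Mehler's formula,
\begin{align*}
R&\le\rho\big[(1-\lambda)(J(a)+J(b))^2+2\lambda J_2\big]+2\rho^2(V-J_2)\\
&\le\rho(1-\lambda)(V+T)+\tfrac4\pi\rho(\lambda-\rho)V+2\rho^2V.
\end{align*}
Since $\Gamma_1=\lambda(V+T)-R$, we obtain
\[
\Gamma_1\ge\big\{(\lambda-\rho)\big[1-(4/\pi-1)\rho\big]-\rho^2\big\}V.
\]
The square bracket exceeds $8/9$ for $\rho\le0.4$. So it suffices to show that $\lambda\ge\lambda_0:=\rho+9\rho^2/8$.

We have $\lambda/(1-\lambda)=\sinh^2z\ge z^2(1+z^2/3)$ and $1-\lambda_0\ge(1-\rho)^2$. The latter gives
\[
(1+z^2/3)(1-\lambda_0)-\frac{\lambda_0}{z^2}\ge1-\lambda_0+\frac\rho3-\Big(1+\frac{9\rho}8\Big)(1-\rho)^2=\frac{5\rho}{24}+\frac{\rho^2}8-\frac{9\rho^3}8>0.
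\]
Thus $\lambda/(1-\lambda)\ge\lambda_0/(1-\lambda_0)$, as required.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $|Q_\delta-Q_{\delta'}|\le|\delta-\delta'|$, we may take the resolution equal to its limit. The set function $v$ is additive, so Lemma \ref{lem:kernel} gives $\sum_i|v(\{i\})-1/n|=o_P(1)$. Hence $\sum_Sv(S)^2=\sum_S(|S|/n)^2+o_P(1)$, uniformly over all partitions.

Fix a small $\eta>0$. Pool the clusters of $\hat\cP$ that are smaller than $\eta n$ into groups of size below $2\eta n$, all but at most one of size at least $\eta n$. The new partition $\cP'$ has at most $1+1/\eta$ parts. Pooling does not decrease $\sum w(S)$, and it increases $\sum(|S|/n)^2$ by at most $2\eta$. We also have $\sum_S\bar a_S=1$ and $\bar a_S=|S|/n+o_P(1)$. So Lemma \ref{lem:profile} gives
\begin{align}
Q_\delta(\hat\cP)&\le\sum_{S\in\cP'}\big[\Psi(a_S)-\delta\bar a_S^2\big]+2\delta\eta+o_P(1)\nonumber\\
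&=Q_0-\frac1{K^2}\sum_{S\in\cP'}\Gamma_\delta(a_S)+2\delta\eta+o_P(1).\label{master}
\end{align}
The constants below do not depend on $\eta$.

(a) We have $Q_\delta(\hat\cP)\ge Q_0-o_P(1)$. By (\ref{master}) and Lemma \ref{lem:ineq}, whp $\sum_S[V(a_S)+T(a_S)]\le C\eta$. For each class $c$,
\[
1-\max_Sa_S(c)\le\sum_Sa_S(c)(1-a_S(c))\le C\eta.
\]
So some part contains a fraction at least $1-C\eta$ of $I_c$. The bound on $T$ shows that different classes have different such parts. These parts are too large to be pooled groups, so they are clusters of $\hat\cP$. Let $\eta\to0$.

(b) By (\ref{gamma}), $\Gamma_\delta(1/2,0,\dots,0)=(\delta_+-\delta)/4$. So the partition into the $2K$ half-classes of Lemma \ref{lem:profile} has modularity $Q_0+(\delta-\delta_+)/(2K)+o_P(1)$. On the other hand, $\delta>\delta_+>\delta_-$, so $\Gamma_\delta\ge-(\delta+K)V$ by (\ref{gamma})--(\ref{Rbound}). For small $\eta$, (\ref{master}) forces whp
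\[
c_*\le\sum_{S\in\cP'}V(a_S)\le\sum_c\big[1-\max_{S\in\cP'}a_S(c)^2\big].
\]
This proves the claim for $\cP'$, and hence for its refinement $\hat\cP$.

(c) Inequality (\ref{Rbound}) can be rewritten as
\begin{equation}\label{spectral}
\Psi(a)\le\lambda\bar a+(1-\lambda)\bar a^2-(\lambda-\kappa)V(a)/K.
\end{equation}
So (\ref{master}) gives $Q_\delta(\hat\cP)\le\lambda+(\delta_--\delta)\sum_S\bar a_S^2+2\delta\eta+o_P(1)$. The partition with one cluster has modularity $1-\delta=\lambda+(\delta_--\delta)$. Hence whp $\max_S\bar a_S\ge\sum_S\bar a_S^2\ge1-C\eta$. The largest part is then a cluster of $\hat\cP$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tune}]
(a) The resolution converges to $1-\rho<1$. By (\ref{order}) and $\kappa<\rho$, we have $\delta_-<1-\rho<h\le\delta_+$. So Theorem \ref{thm:main}(a) applies. It follows that $K$ clusters have size $n/K+o_P(n)$, and that the others have total size $o_P(n)$. Thus $\hat K=K$ whp.

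(b) No pooling is needed. By (\ref{spectral}), uniformly over the allowed $\delta$,
\[
Q_\delta(\hat\cP)\le Q_0-(\delta-\delta_-)\Big(\sum_S\bar a_S^2-\frac1K\Big)-\frac{\lambda-\kappa}K\sum_SV(a_S)+o_P(1).
\]
With at most $K$ clusters, both subtracted terms are nonnegative, so both are $o_P(1)$. The second shows that each class lies almost entirely in one cluster. If two classes shared a cluster, then $\sum_S\bar a_S^2\ge1/K+2/K^2-o_P(1)$, which the first excludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The case $\delta>h$ is Theorem \ref{thm:main}(b). Let $\delta<h$, and let $S$ be any union of clusters of a merge-stable partition. Sum the stability inequalities over all pairs with one cluster inside $S$ and one outside. This gives $v(S)-w(S)\le\delta v(S)(1-v(S))$.

Put $a=|S|/n$. By Lemmas \ref{lem:kernel} and \ref{lem:profile} and the bound $D\ge0$, the left side is at least $ha(1-a)-o_P(1)$. Hence $a(1-a)=o_P(1)$, uniformly over all such partitions and unions. If the largest cluster had size at most $(1-\eta)n$ for some fixed $\eta<1/3$, then some union would have $a\in[\eta,1-\eta]$. This proves the claim.
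\end{proof}

\section{Discussions}

For equally likely classes and $N\asymp\log n$, the simplified Seurat succeeds in the whole Region of Possibility of IF-PCA. Unlike the clustering step of IF-PCA, it does not need $K$. In exchange, its resolution must be matched to $(n,k,N)$, and Theorem \ref{thm:tune}(a) gives a way to do this. The number of retained features $m$ still uses the sparsity level, so the procedure is not entirely free of tuning.

The two thresholds have different sources. The lower one is a spectral gap: it measures how often the SNN graph crosses between classes. The upper one is isoperimetric: it is the cost of cutting a class along a hyperplane in the noise components. The rule $\delta=(k/n)^{2/N}$ falls between them because $\kappa<\rho<\lambda$.

Several questions remain open. We have not determined the outcome for $1<\delta<\delta_+$ when $\rho<0.66$, nor at the thresholds themselves. For $K\ge2$, we do not show that Louvain or Leiden finds a near-maximizer. Unequal class sizes and Euclidean neighbors make some subjects more likely than others to be chosen as neighbors, so the identity $H1=1$ in Section \ref{sec:profile} is no longer available. Pruning changes the graph in a different way. Our thresholds should not be assumed to carry over to these variants, and we have not examined their accuracy at finite sample sizes.

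\end{document}
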